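# Spectrum Estimation from Any Pattern of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The entries of a low-rank matrix are often observed on a pattern that the statistician did not choose. Khetan and Oh modeled such a pattern by a fixed graph with randomly relabeled nodes, and asked how the graph governs the estimation of Schatten norms. We answer this question for every graph. The matrices are positive semidefinite and strongly incoherent, and their dimension is much larger than the rank $r$ but polynomial in it.

Keep each node with probability $1/r$, and let $\Lambda_k$ be $r^2$ times the probability that a $k$-cycle survives. If $\Lambda_k$ diverges for infinitely many $k$, the whole spectrum can be estimated. Otherwise, the Schatten $k$-norm can be estimated if and only if $\Lambda_k$ diverges, and the only estimable spectral sums are linear combinations of the corresponding moments. Away from the thresholds, the limiting minimax error of every continuous spectral sum equals an error of best approximation by polynomials with prescribed exponents. No assumption is made on the degrees, regularity or expansion of the pattern.

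## 1 Introduction

A rank-$r$ matrix of dimension $d$ cannot be completed from fewer than about $dr$ entries, but parts of its spectrum can be learned from far fewer. Khetan and Oh (2017) showed that, for small enough rank, about $dr^{1-2/k}$ independently sampled entries suffice to estimate the Schatten norm $\|M\|_k=(\sum_i\sigma_i^k)^{1/k}$.

Real data are seldom sampled independently. Khetan and Oh therefore introduced *graph sampling*, in which the pattern is arbitrary and only the labels of its nodes are random. They gave a necessary condition for estimation, evaluated it for cliques and clique-stars, and matched it for cliques when $k=3$. We address the general question that their model raises: *given the pattern, which spectral properties can be estimated, and how well?*

### 1.1 Setup

A pattern is a graph $G=([d],E)$, with loops allowed. The statistician knows $G$ and $r$, and observes a uniformly random permutation $\pi$ together with the exact entries $M_{\pi(x)\pi(y)}$, $xy\in E$. We consider sequences of instances with
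$$r\to\infty,\qquad d/r\to\infty,\qquad d\le r^D, \tag{1}$$
where $D$ is any fixed integer.

The matrix satisfies $0\preceq M\preceq I$ and has rank at most $r$. To define incoherence, put $R_q=M^q-d^{-1}\mathrm{Tr}(M^q)I$. For a fixed sequence $\mu=(\mu_1,\mu_2,\dots)$, let $\mathcal M_{r,\mu}$ be the set of such matrices with
$$\frac1{d^2}\sum_{i,j}|(R_q)_{ij}|^n+\frac1d\sum_i|(R_q)_{ii}|^n\le\Big(\frac{\mu_n\sqrt r}{d}\Big)^n\qquad\text{for all }1\le q\le n. \tag{2}$$
This is an averaged form of the strong incoherence of Candès and Tao (2010), imposed on each power of $M$. Matrices with uniformly random eigenvectors satisfy it for a suitable $\mu$, with probability close to one. Powers enter because two nodes with many common neighbors reveal an entry of $M^2$.

For continuous $f:[0,1]\to\mathbb R$, define the spectral sum and its minimax risk by
$$F(M;f)=\frac1r\sum_{i=1}^r f(\sigma_i(M)),\qquad \mathcal R_\mu(f)=\inf_{\widehat F}\sup_{M\in\mathcal M_{r,\mu}}\mathbb E\,|\widehat F-F(M;f)|.$$
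We call $f$ *estimable* if $\mathcal R_\mu(f)\to0$ for every fixed $\mu$. The choice $f(x)=x^k$ gives $\|M\|_k^k/r$. The *spectral distribution* of $M$ is $r^{-1}\sum_{i\le r}\delta_{\sigma_i(M)}$.

### 1.2 Summary of the approach and preview of results

A *$k$-cycle* is a sequence $(x_1,\dots,x_k)$ of distinct nodes such that $x_tx_{t+1}\in E$ for all $t$, where $x_{k+1}=x_1$. Thus a 1-cycle is a loop, and a 2-cycle is an edge traversed twice.

**Definition 1.** Keep each node of $G$ independently with probability $1/r$. The *$k$-cycle capacity* of $G$ is
$$\Lambda_k=r^2\cdot\mathbb P(\text{the kept nodes contain a $k$-cycle}).$$

Counting cycles is not enough, because overlapping cycles carry correlated information. The capacity discounts overlaps by the right amount. Our contributions are as follows.

- A weighted average over $k$-cycles estimates $\|M\|_k^k/r$ with mean squared error $O(1/\Lambda_k)+o(1)$ (Theorem 1).
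- Let $S$ be the set of $k$ with $\Lambda_k\to\infty$. If $S$ is infinite, the whole spectrum is estimable. If $S$ is finite, a function is estimable exactly when it lies in the span of $1$ and the monomials $x^k$, $k\in S$. When the other capacities vanish, its limiting risk is its uniform distance from that span (Theorem 4).
- We obtain sharp thresholds for cliques, clique-stars and all patterns of maximum degree at most $r^{1-c}$. We also show that no pattern needs fewer entries than a clique, up to constant factors (Corollary 5).

The main work is the lower bound. The observations are noiseless, and a pattern without $k$-cycles can still reveal a great deal, such as the distribution of an entry or the entries of $M^2$. We construct two Gaussian mixtures with nearly prescribed spectra whose short closed walks have the same weights, except on selected simple cycles. A Fourier expansion of the event in Definition 1 then localizes each sum over cycles at a few nodes. The paths between those nodes are absorbed into Gaussian resolvents, which can be controlled at any degree.

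### 1.3 Related work

**Estimating Schatten norms.** The closest work is that of Khetan and Oh (2017). Averages of cycle weights also appear in Li, Nguyễn and Woodruff (2014) for sketching, and in Kong and Valiant (2017) for covariance spectra. Recent lower bounds in other observation models include Yang (2026) for linear sketches and Fanizza, O'Donnell and Wadhwa (2026) for quantum states. The passage from moment matching to polynomial approximation is classical; see Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**Partially observed Gram matrices.** Brennan, Bresler and Huang (2021) relate the distance between a masked Wishart matrix and a Gaussian matrix to subgraph counts of the mask. De and Kunisky (2026) study a tensor analogue. We need to compare two Gram ensembles that may both be far from Gaussian. Percolation bounds on information were developed by Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). Those bounds percolate edges and use independent noise on each edge, which is absent here.

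**Combinatorial tools.** We use spread measures in the sense of Talagrand (2010) and the linear independence of homomorphism counts (Lovász, 2012). Lemma 7 is related to the graph-sum bounds of Mingo and Speicher (2012). Our removal of degenerate closed walks is in the spirit of Janzer (2023). We prove the versions we need.

## 2 Efficient algorithm

The estimator weights the cycles so that no set of nodes is used too often.

**Algorithm 1** (Schatten $k$-norm estimator).

1. Find a probability distribution $\lambda$ on the $k$-cycles of $G$ that minimizes $\max_{U\ne\emptyset}r^{|U|}\lambda\{C:U\subseteq C\}$.
2. Return
$$\widehat\Theta_k=\sum_C\lambda(C)Z_C,\qquad Z_{(x_1,\dots,x_k)}=\frac{d^k}{r}\prod_{t=1}^kM_{\pi(x_t)\pi(x_{t+1})}.$$

Step 1 is a linear program of size $d^{O(k)}$ that depends only on $G$ and $r$.

**Theorem 1** (Upper bound under graph sampling). *For fixed $k$ and $\mu$, every pattern with $\Lambda_k>0$ and every $M\in\mathcal M_{r,\mu}$ satisfy*
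$$\mathbb E\Big(\widehat\Theta_k-\frac{\|M\|_k^k}{r}\Big)^2\le C_{k,\mu}\Big(\frac1{\Lambda_k}+\frac rd+\frac1r\Big).$$

The proof is in Section A.2.

## 3 Graph sampling

### 3.1 Fundamental limits

Let $V_1,V_2,\dots$ be independent random sets, each containing every node independently with probability $1/r$. For $\mathcal F\subseteq[d]^n$, let $\mathsf p(\mathcal F)$ be the probability that $\mathcal F$ meets $V_1\times\dots\times V_n$. Let $\mathcal W_L$ be the set of walks in $G$ with $L$ edges. A sequence of patterns is *$L$-subcritical* if $\mathsf p(\mathcal W_L)\le d^{-10}$ for all large $r$.

**Theorem 2** (General lower bound). *Let the patterns be $L$-subcritical. Let $\nu_0,\nu_1$ be probability measures on $[0,1]$, and let $B$ be the set of $k\le L$ at which their moments differ. Assume $\Lambda_k=O(1)$ for $k\in B$.*

*For every $\delta>0$ there are a constant $C$, probability measures $\nu_0',\nu_1'$ within Wasserstein distance $\delta$ of $\nu_0,\nu_1$, and random matrices $M_\theta$ such that, for each fixed $\theta\in[0,1]$:*

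*(a) the spectral distribution of $M_\theta$ converges in probability to $(1-\theta)\nu_0'+\theta\nu_1'$;*

*(b) for every $\delta'>0$ there is $\mu$ with $\mathbb P(M_\theta\in\mathcal M_{r,\mu})\ge1-\delta'$ for all large $r$;*

*(c) the observations from $M_0$ and $M_\theta$ are at total variation distance at most*
$$C\theta\sum_{k\in B}\sqrt{\Lambda_k}+o(1).$$

These matrices also satisfy, with high probability, the entrywise incoherence conditions of Khetan and Oh with parameter $O(\sqrt{\log r})$.

From now on, assume that each $\Lambda_k$ has a limit in $[0,\infty]$. Every sequence has a subsequence with this property. Put
$$S=\{k\ge1:\Lambda_k\to\infty\},\qquad \mathcal P_S=\mathrm{span}\big(\{1\}\cup\{x^k:k\in S\}\big).$$

**Theorem 3** (Dichotomy). *If the patterns are $L$-subcritical, then $\Lambda_k\to0$ for all $k>L$. If they are not $L$-subcritical for any $L$, then $\sum_{k\in S}1/k=\infty$.*

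The proofs are in Sections A.3 and A.4.

### 3.2 From Schatten norms to the spectrum and spectral sums

Combining the three theorems gives our main result.

**Theorem 4** (Characterization for every pattern). *Assume (1).*

*(a) If $S$ is infinite, every continuous $f$ is estimable. For every $\mu$ there is an estimator with $\mathbb E\,\frac1r\sum_{i\le r}|\widehat\sigma_i-\sigma_i|\to0$ uniformly over $\mathcal M_{r,\mu}$.*

*(b) If $S$ is finite, a continuous $f$ is estimable if and only if $f\in\mathcal P_S$. In particular, $x^k$ is estimable if and only if $\Lambda_k\to\infty$.*

*(c) If $\Lambda_k\to0$ for every $k\notin S$, then every continuous $f$ satisfies*
$$\sup_\mu\liminf_{r\to\infty}\mathcal R_\mu(f)=\sup_\mu\limsup_{r\to\infty}\mathcal R_\mu(f)=\inf_{P\in\mathcal P_S}\ \max_{x\in[0,1]}|f(x)-P(x)|.$$

Thus estimating moments from cycles and applying the best polynomial approximation is asymptotically optimal, including the constant. For example, if $S=\{1,\dots,k-1\}$ and the other capacities vanish, the limiting risk for $\|M\|_k^k/r$ is Chebyshev's value $2^{1-2k}$.

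### 3.3 Specific patterns

A *clique-star* of size $\ell$ consists of all pairs that meet a fixed set of $\ell$ nodes.

**Corollary 5.** *Assume (1) and fix $k\ge3$.*

*(a) If the maximum degree is at most $r^{1-c}$ for a fixed $c>0$, then $x^k$ is estimable if and only if the number of $k$-cycles is $\omega(r^{k-2})$.*

*(b) For a clique on $\ell$ nodes, $x^k$ is estimable if and only if $\ell=\omega(r^{1-2/k})$.*

*(c) For a clique-star, $x^k$ is estimable if and only if $\ell=\omega(r^{1-2/\lceil k/2\rceil})$.*

*(d) For any pattern, if $x^k$ is estimable then $|E|=\omega(r^{2-4/k})$.*

Part (b) establishes, for the class (2), the clique rate that Khetan and Oh conjectured for all $k$. By (c), their clique-star rate of $dr^{1-4/k}$ entries is the threshold for even $k$, while odd $k$ requires $dr^{1-4/(k+1)}$.

The estimable norms need not form an initial segment. By (a), a union of $r^4$ disjoint 5-cycles reveals the Schatten 5-norm, but neither the 3-norm nor the 4-norm.

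## 4 Discussion

**Critical windows.** When a capacity has a finite positive limit, Theorem 4 still decides estimability. It does not give the value of the risk.

**Other matrix classes.** Theorem 1 uses incoherence of the powers of $M$, which Khetan and Oh do not assume. Under weaker assumptions the thresholds may be larger. Our hard instances also have a small fraction of very small nonzero eigenvalues, so the lower bound as proved does not cover a promise of bounded condition number.

**Very small rank.** The bound $d\le r^D$ lets us truncate every expansion at a fixed order. When $d$ is superpolynomial in $r$, cycles of growing length may matter, and we leave that regime open.

## Appendix A: Proofs

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $r$, $d$ or $G$. For a distribution $\lambda$ on sequences, $\lambda(x_I)$ is the probability that the coordinates in $I$ equal $x_I$. We write $\mathcal C_k$ for the set of $k$-cycles.

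### A.1 A percolation lemma

**Lemma 6.** *Let $\mathcal F\subseteq[d]^n$ and $\mathsf p=\mathsf p(\mathcal F)$.*

*(a) If $\mathsf p>0$, some distribution on $\mathcal F$ satisfies $\lambda(x_I)\le r^{-|I|}/\mathsf p$ for all $I$ and $x_I$.*

*(b) If some distribution on $\mathcal F$ satisfies $\lambda(x_I)\le Ar^{-|I|}$ for all $I$ and $x_I$, where $A\ge1$, then $\mathsf p\ge2^{-n}/A$.*

*(c) If $\mathsf p\le1/2$, there are functions $c_I:[d]^I\to\mathbb R$, for $\emptyset\ne I\subseteq[n]$, such that*
$$\sum_Ic_I(x_I)=1\ \text{ for all }x\in\mathcal F,\qquad\sum_Ir^{-|I|}\|c_I\|_2^2\le2\mathsf p .$$

*(d) For fixed $k$, $\mathsf p(\mathcal C_k)\asymp\Lambda_k/r^2$.*

*Proof.* (a) Condition on $\mathcal F$ meeting $\prod_tV_t$, and select a member of the intersection.

(b) The variable $Z=r^n\sum_x\lambda(x)\prod_t\mathbf 1\{x_t\in V_t\}$ has mean one and $\mathbb EZ^2\le\sum_Ir^{|I|}\max_{x_I}\lambda(x_I)\le2^nA$. Hence $\mathbb P(Z>0)\ge2^{-n}/A$.

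(c) Let $\xi$ be the indicator that $\mathcal F$ misses $\prod_tV_t$, and put $\zeta_{t,v}=r\mathbf 1\{v\in V_t\}-1$. For $x\in\mathcal F$ we have $\xi\prod_t(1+\zeta_{t,x_t})=0$. Taking expectations gives the identity with
$$c_I(x_I)=-\frac{\mathbb E\big[\xi\prod_{t\in I}\zeta_{t,x_t}\big]}{1-\mathsf p}.$$
The products $\prod_{t\in I}\zeta_{t,x_t}$ are centered and orthogonal, with second moments at most $r^{|I|}$. Bessel's inequality bounds the weighted sum by $\mathrm{Var}(\xi)/(1-\mathsf p)^2\le2\mathsf p$.

(d) We may assume $\Lambda_k>0$. Selecting a surviving cycle in Definition 1, conditional on there being one, gives a distribution with
$$\lambda\{C:U\subseteq C\}\le r^{2-|U|}/\Lambda_k. \tag{3}$$
Part (b) then gives the lower bound. Conversely, $V_1\cup\dots\cup V_k$ has density at most $k/r$. Thinning it to density $1/r$ preserves a given cycle with probability at least $k^{-k}$. ∎

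### A.2 Proof of Theorem 1

Put $\varrho=r/d$. Let $H$ be a fixed multigraph with positive even degrees, having $v$ nodes, $e$ edges and $c$ components. Each edge carries a power $M^q$, except that a loop may instead carry some $R_q$. Let $\mathrm{inj}(H)$ be the sum, over injective labelings of the nodes by $[d]$, of the product of the corresponding entries.

**Lemma 7.** *We have $|\mathrm{inj}(H)|\lesssim r^c\varrho^{e-v}$. If two distinct nodes are joined by four edge-disjoint paths, then $|\mathrm{inj}(H)|\lesssim r^{c-1}\varrho^{e-v}$.*

*Proof.* We induct first on $v$, and then on the number of loops carrying a power of $M$.

Suppose a node $u$ has degree two and no loop. Sum over its label freely, and subtract the terms in which the label coincides with another one. The free sum replaces the two edges at $u$ by one edge carrying their product, which preserves $e-v$. Each subtracted term identifies $u$ with another node, which increases $e-v$. Neither operation increases $c$ or destroys the four-path property.

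Suppose a loop carries $M^q$ at a node of degree at least four. Write $M^q=R_q+d^{-1}\mathrm{Tr}(M^q)I$. The second term deletes the loop and contributes a factor at most $\varrho$. Induction applies to both terms.

Otherwise each component is of one of two kinds, and we bound them separately in absolute value. A single loop contributes $O(r)$. In any other component, with $v'$ nodes and $e'$ edges, all degrees are at least four and every factor is an entry of some $R_q$. Hölder's inequality and (2) bound its contribution by $O(d^{v'}(\sqrt r/d)^{e'})$. This is $O(\varrho^{e'-v'})$ because $e'\ge2v'$. The four-path property forces a component of the second kind. ∎

Let $m_k=\mathrm{Tr}(M^k)/r$. If cycles $C,C'$ share $j$ nodes and $H$ is their union as a multigraph, then $e-v=j$ and
$$\mathbb EZ_CZ_{C'}=(1+O(1/d))\,r^{-2}d^j\,\mathrm{inj}(H).$$
For $j\ge2$, two shared nodes are joined by four edge-disjoint paths. Lemma 7 gives $|\mathbb EZ_CZ_{C'}|\lesssim r^{j-2}$.

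The sum over all labelings of $H$ equals $r^2m_k^2$ when $j=0$. When $j=1$ it equals $\sum_i(M^k)_{ii}^2=(r^2m_k^2+O(r))/d$. It differs from $\mathrm{inj}(H)$ by the injective sums of the proper quotients of $H$, which are $O(\varrho\,r^2d^{-j})$ by Lemma 7. Hence $\mathbb EZ_CZ_{C'}=m_k^2+O(\varrho+1/r)$ for $j\le1$. The same argument gives $\mathbb EZ_C=m_k+O(\varrho)$.

The distribution chosen by Algorithm 1 satisfies (3). Two independent cycles drawn from it therefore share $j\ge2$ nodes with probability at most $\binom kjr^{2-j}/\Lambda_k$. Summing over $j$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Each index $x$ will have a *type* $\tau_x\in[N]$. A *component* of dimension $s$ is a family $\Sigma=(\Sigma_\tau)_{\tau\in[N]}$ of positive semidefinite $s\times s$ matrices. It generates the Gram matrix of independent vectors $\phi_x\sim N(0,\Sigma_{\tau_x})$. Adding independent Gram matrices corresponds to taking direct sums of components.

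Write $\bar\Sigma=N^{-1}\sum_\tau\Sigma_\tau$. For a word $w$ in the alphabet $[N]$, write $\Sigma_w$ for the corresponding matrix product. A component is *symmetric* if every permutation of the types is induced by an orthogonal change of basis.

#### Step 1: two components that differ only on cycles

**Lemma 8.** *There are $N$ and symmetric components $\Sigma^0,\Sigma^1$ of equal dimension with the following properties. Each $\bar\Sigma^a$ has norm less than one and eigenvalue distribution within $\delta/2$ of $\nu_a$. Moreover, $\mathrm{Tr}\,\Sigma^0_w=\mathrm{Tr}\,\Sigma^1_w$ for every word of length at most $L$, unless its letters are distinct and its length is in $B$.*

*Proof.* Let $\mathcal H$ be the set of connected multigraphs with even degrees and between $1$ and $L$ edges. These are the cyclic pseudographs of Khetan and Oh. Each has $e\ge v$, with equality only for cycles.

Call a random vector $\psi$ an *atom* if it takes finitely many values with rational probabilities and $\|\mathbb E\psi\psi^\top\|<1$. Using independent copies $\psi_u$, define
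$$t_H(\psi)=\mathbb E\prod_{uu'\in E(H)}\langle\psi_u,\psi_{u'}\rangle .$$
Extend $t_H$ linearly to formal rational combinations $\sum_ia_i[\psi_i]$, whose *size* is $\sum_i|a_i|\dim\psi_i$.

For a rational symmetric $L\times L$ matrix $A$ with spectrum in $(0,1)$, let $\psi$ be a uniform column of $\sqrt L A^{1/2}$. Then $t_H(\psi)=L^{e-v}\hom(H,A)$, where $\hom$ sums the product of entries over all labelings by $[L]$.

The polynomials $\hom(H,\cdot)$ are linearly independent. Indeed, in a nontrivial combination take an $H$ with the most nodes. The monomial of an injective labeling of $H$ occurs in no other term. Hence for each $H$ there is a rational combination $\kappa_H$ with $t_{H'}(\kappa_H)=\mathbf 1\{H'=H\}$ on $\mathcal H$.

For an integer $K$, replace an atom $\psi$ by $\sqrt K\psi$ with probability $1/K$ and by zero otherwise. This preserves $\mathbb E\psi\psi^\top$ and multiplies $t_H$ by $K^{e-v}$. So when $H$ is not a cycle, $\kappa_H$ can be chosen of arbitrarily small size.

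Approximate $\nu_a$ by a measure $\tilde\nu_a$ with rational weights on finitely many rational points of $[0,1)$. View a point $\sigma$ as the constant atom $\sqrt\sigma$. Consider
$$\kappa=\sum_Ht_H(\tilde\nu_1-\tilde\nu_0)\,\kappa_H,$$
where $H$ ranges over $\mathcal H$ except for the cycles with length in $B$. All coefficients have absolute value at most one. Those of the remaining cycles tend to zero as the approximation improves. Thus $\kappa$ can be made arbitrarily small.

Add the positive part of $\kappa$ to $\tilde\nu_0$ and the negative part to $\tilde\nu_1$. Clear denominators, and equalize the dimensions with zero atoms. We obtain two lists of atoms with the required spectra. Their sums of $t_H$ agree for all $H$ other than the excepted cycles.

Choose $N$ so that each atom is uniform on a list of values $\psi(1),\dots,\psi(N)$, and set
$$\Sigma^a_\tau=\bigoplus_{\psi\text{ in list }a}\ \bigoplus_{\omega\in\mathfrak S_N}\psi(\omega(\tau))\,\psi(\omega(\tau))^\top .$$
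These components are symmetric. If $H$ is the multigraph traced by the cyclic word $w$, then $\mathrm{Tr}\,\Sigma^a_w$ is a fixed multiple of the sum over injective labelings of $H$, summed over list $a$. Möbius inversion expresses it through $t_H$ and the $t_{H'}$ of proper quotients $H'$ of $H$. A proper quotient is never a cycle, and $H$ is a cycle only when the letters of $w$ are distinct. ∎

#### Step 2: polynomially small noise is free

Let $m=\lfloor\gamma r\rfloor$, where the constant $\gamma>0$ is chosen in Step 5.

**Lemma 9.** *Let $X$ be a standard Gaussian $d\times m$ matrix, and let $Y$ be the restriction of $XX^\top$ to $E$. There is $c_0=c_0(D,L)$ such that $\mathrm{TV}(Y,Y+z)\to0$ uniformly over $\|z\|_2\le d^{-c_0}$.*

*Proof.* Suppose a subgraph has minimum degree at least $\Delta$, where $\Delta\le r$. Its random walk, started at a uniform node, satisfies $\lambda(x_I)\le\Delta^{-|I|}$. Lemma 6(b) gives $d^{-10}\gtrsim(\Delta/r)^{L+1}$. With $c=1/(L+1)$, every subgraph therefore has average degree at most $2r^{1-2c}$.

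In successive rounds, remove all nodes of current degree at most $r^{1-c}$. Each round leaves at most a fraction $2r^{-c}$ of the nodes, so there are $O(1)$ rounds. Let $N_x$ consist of $x$ and its neighbors not removed in an earlier round. With probability $1-o(1)$, we have $\|X\|_F\le d$, and each submatrix $X_{N_x}$ has smallest singular value at least one.

Let $T$ be symmetric and supported on $E$. Row $x$ of $TX$ bounds the entries $T_{x,N_x}$ in terms of $\|TX\|_F$ and the entries treated in earlier rounds. Induction on the rounds gives $\|T\|_F\le d^{O(1)}\|TX\|_F$. Equivalently, the Jacobian $\mathcal J$ of $X\mapsto Y$ satisfies $\|(\mathcal J\mathcal J^\top)^{-1}\|\le d^{O(1)}$.

Let $\rho$ be a smooth cutoff of $d^{-c_1}\big(\mathrm{Tr}(\mathcal J\mathcal J^\top)^{-1}+\|X\|_F^2\big)$, equal to one below $1$ and to zero above $2$. For a large constant $c_1$, we have $\mathbb P(\rho\ne1)\to0$. The vector field $W=\rho\,\mathcal J^\top(\mathcal J\mathcal J^\top)^{-1}z$ is smooth and compactly supported. It and its first derivatives are bounded by $d^{O(1)}\|z\|_2$. For smooth $u$ with $|u|\le1$, Gaussian integration by parts gives
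$$\big|\mathbb E\,\rho\,\partial_zu(Y)\big|=\big|\mathbb E\,u(Y)(\langle W,X\rangle-\operatorname{div}W)\big|\le d^{O(1)}\|z\|_2 .$$
Apply this to $u(\cdot+tz)$ and integrate over $t\in[0,1]$. ∎

#### Step 3: sums over walks are small

Fix any assignment of types to the nodes. All bounds below are uniform in this assignment.

Let $T$ range over real symmetric matrices supported on $E$. The Fourier transform of an observed matrix $Y$ is $\mathbb E\,e^{\mathrm i\,\mathrm{Tr}(TY)/2}$. For a function $f(T)$, let $\|f\|$ be the total variation norm of the complex measure with transform $f$. This norm is submultiplicative, and
$$\big\|\mathbb E\,\xi\,e^{\mathrm i\,\mathrm{Tr}(TY)/2}\big\|\le\mathbb E|\xi|. \tag{4}$$

For a component $\Sigma$, put $\mathbf\Sigma=\operatorname{diag}(\Sigma_{\tau_x})$ and $\mathbf T=T\otimes I_s$, and stack the vectors $\phi_x$ into $\phi$. The Gram matrix multiplied by $\sigma\in[0,1]$ has transform $\chi_\Sigma(\sigma T)=\mathbb Ee^{\mathrm i\sigma\phi^\top\mathbf T\phi/2}$. Gaussian integration gives
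$$\mathbb E\,\phi\phi^\top e^{\mathrm i\sigma\phi^\top\mathbf T\phi/2}=\chi_\Sigma(\sigma T)\,\mathbf C,\qquad\mathbf C=(I-\mathrm i\sigma\mathbf\Sigma\mathbf T)^{-1}\mathbf\Sigma. \tag{5}$$
In particular, each entry of $\chi_\Sigma(\sigma T)\mathbf C$ has norm $O(1)$.

Let $P_\tau$ be the coordinate projection onto the nodes of type $\tau$. For $w=(w_0,\dots,w_q)$, put $T_w=P_{w_0}TP_{w_1}\cdots TP_{w_q}$. For every $n$ we have the exact expansion
$$\mathbf C=\sum_{q<n}(\mathrm i\sigma)^q\sum_{|w|=q+1}T_w\otimes\Sigma_w+(\mathrm i\sigma\mathbf\Sigma\mathbf T)^n\mathbf C. \tag{6}$$

We need a symmetric component $\Gamma$ with $\|\Gamma_\tau\|\le1/2$ whose products $\Gamma_w$, $|w|\le2L^2$, are linearly independent. Take a space with an orthonormal basis $e_w$ indexed by these words, including the empty one. Let $A_\tau e_w=e_{\tau w}$, or zero if that word is too long. Put $\Gamma_\tau=(3I+A_\tau+A_\tau^\top)/10$. Then $\Gamma_we_\emptyset$ is $10^{-|w|}e_w$ plus a combination of shorter words, which proves independence. A direct sum over permutations of the types makes the component symmetric.

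Let $\varepsilon=d^{-c_0-2}$, and fix an integer $j_0$ with $d^{-j_0}(d/\varepsilon)^L\le d^{-2}$. The *background* is the sum of the following independent terms:

- $N(0,\varepsilon^2)$ noise on each observed entry;
- for each scale $\sigma=d^{-j/L}$ with $0\le j\le j_0$, the sum of $m$ Gram matrices of $\Gamma$, multiplied by $\sigma$.

Let $b(T)$ be its transform. Write $f\prec\beta$ if $\|fb^J\|\le C\beta$ for constants $J$ and $C$, where $J$ does not depend on $\gamma$. Such bounds can be summed, and a bounded number of them can be multiplied.

**Lemma 10.** *(a) We have $T_{xy}\prec1$, and $(T_w)_{xy}\prec d^{-4}$ whenever $|w|=L+1$.*

*(b) If $w$ consists of $k\in B$ distinct letters, then $\mathrm{Tr}(T_wT)\prec\sqrt{\Lambda_k}/r$.*

*Proof.* Call a scale $\sigma$ of the background *good* if $\sigma^L(T_w)_{xy}\prec d^{-2}$ for all $x,y$ and all $|w|=L+1$. The Gaussian noise gives $T_{xy}\prec1/\varepsilon$, so the smallest scale is good.

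We first prove a product bound at a good scale. Let $n\le L$, and let the words $w^1,\dots,w^n$ have lengths $q_t+1$ with $1\le q_t\le L$. We claim that, for every coefficient array $c$,
$$\sum c(x_1,y_1,\dots,x_n,y_n)\prod_{t=1}^n\sigma^{q_t}(T_{w^t})_{x_ty_t}\ \prec\ r^{-n/2}\|c\|_2. \tag{7}$$

For one such word $w$, of length $q+1$, choose a linear functional $\ell_w$ with $\ell_w(\Gamma_{w'})=\mathrm i^{-q}\mathbf 1\{w'=w\}$ for $|w'|\le2L^2$. Using the vectors $\phi^1,\dots,\phi^m$ of the background at scale $\sigma$, define
$$\xi_{xy}=\frac1m\sum_{a=1}^m\ell_w\big(\phi_x^a(\phi_y^a)^\top\big).$$
These variables are centered, have variance $O(1/m)$, and are uncorrelated for distinct unordered pairs $\{x,y\}$. Their covariance matrix therefore has norm $O(1/r)$.

By (5), inserting $\xi_{xy}$ into the transform of the background multiplies $b$ by $\ell_w(\mathbf C_{xy})$. By (6),
$$\ell_w(\mathbf C_{xy})=\sigma^q(T_w)_{xy}+\ell_w\big(((\mathrm i\sigma\mathbf\Gamma\mathbf T)^{2L^2}\mathbf C)_{xy}\big).$$
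The last term contains $2L$ blocks of length $L$ and $2L$ summations over nodes. Since $\sigma$ is good, it is $\prec d^{-2L}$.

Use an independent background for each of the $n$ factors. The covariance matrix of the products of the $\xi$'s is a tensor product, so it has norm $O(r^{-n})$. Thus (4) proves (7) with $\ell_{w^t}(\mathbf C_{x_ty_t})$ in place of each factor. The terms containing a remainder contribute $\prec\|c\|_1d^{-2L}\le d^{-L}\|c\|_2$. This proves (7).

Now let $|w|=L+1$. The entry $(T_w)_{xy}$ is a sum over walks in $\mathcal W_L$. Insert into this sum the identity $1=\sum_Ic_I$ from Lemma 6(c). For each $I$, sum over the interior positions outside $I$. The result has the form (7), with at least $|I|-1$ factors and coefficient norm at most $\|c_I\|_2$. Hence
$$\sigma^L(T_w)_{xy}\prec\sum_Ir^{-(|I|-1)/2}\|c_I\|_2\lesssim\sqrt{r\,\mathsf p(\mathcal W_L)}\le d^{-4}.$$
So the next larger scale is good. After $j_0$ steps, $\sigma=1$ is good. The last display and (7) at this scale prove (a).

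For (b), distinct letters force distinct nodes, so $\mathrm{Tr}(T_wT)$ is a sum over $\mathcal C_k$. Lemma 6(c) applies to $\mathcal C_k$ because $\Lambda_k=O(1)$. A set $I$ of positions cuts a cycle into exactly $|I|$ segments. Thus (7) and Lemma 6(d) give
$$\mathrm{Tr}(T_wT)\prec\sum_Ir^{-|I|/2}\|c_I\|_2\lesssim\sqrt{\Lambda_k}/r.\qquad∎$$

#### Step 4: exchanging one component

There are finitely many smooth functions $\alpha_j:[0,1]\to(0,1)$ such that $t^k+\sum_j\alpha_j(t)^k$ is constant in $t$ for each $k\le L$. To obtain them, take $L$ distinct points of $(0,1)$, each with the same large multiplicity $K$. Their first $L$ power sums have an invertible Vandermonde Jacobian. The inverse function theorem lets us change those sums by $-t^k/K$.

For $a\in\{0,1\}$, set
$$u_a(t)=\chi_{\Sigma^a}(tT)\prod_j\chi_{\Sigma^0}(\alpha_j(t)T).$$
Then $u_0(0)=u_1(0)$. By (5) and (6), every component satisfies
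$$2\,\partial_\sigma\log\chi_\Sigma(\sigma T)=\sum_{k=1}^L\mathrm i^k\sigma^{k-1}\sum_{|w|=k}\mathrm{Tr}(T_wT)\,\mathrm{Tr}\,\Sigma_w+\mathrm i\,\mathrm{Tr}\big((\mathrm i\sigma\mathbf\Sigma\mathbf T)^L\mathbf C\mathbf T\big).$$
After multiplication by $\chi_\Sigma(\sigma T)$, the last term is $\prec d^3\cdot d^{-4}$, uniformly in $\sigma$, by (5) and Lemma 10(a).

Since $\sum_j\alpha_j^{k-1}\alpha_j'=-t^{k-1}$, the polynomial part of $2u_a'/u_a$ is
$$\sum_{k=1}^L\mathrm i^kt^{k-1}\sum_{|w|=k}\mathrm{Tr}(T_wT)\big(\mathrm{Tr}\,\Sigma^a_w-\mathrm{Tr}\,\Sigma^0_w\big).$$
By Lemma 8, only words covered by Lemma 10(b) remain. The uniform norm bounds can be integrated in $t$, as one sees by testing against Schwartz functions. For a constant $J$ independent of $\gamma$, we obtain
$$\big\|(u_1(1)-u_0(1))\,b^J\big\|\lesssim\frac1r\sum_{k\in B}\sqrt{\Lambda_k}+\frac1d. \tag{8}$$

#### Step 5: the matrices

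Give the indices independent uniform types. Let $dM_\theta$ be the sum of the following Gram matrices, independent given the types:

- $\lfloor\theta n\rfloor$ copies of $\Sigma^1$ and $n-\lfloor\theta n\rfloor$ copies of $\Sigma^0$;
- one copy of each $\alpha_j(1)\Sigma^0$;
- $J$ copies of the background, without their entrywise noise;
- $m$ scalar components of variance $1/2$.

Choose $\gamma$ so that the last three groups have total dimension at most $\delta r/4$ for large $r$. Let $n$ be maximal subject to total dimension at most $r$, and pad with zero coordinates.

Thus $M_\theta=(\langle\phi_i,\phi_j\rangle/d)_{ij}$, where the $\phi_i\in\mathbb R^r$ are i.i.d. They are generated by one symmetric component $\Sigma$ with $\|\Sigma_\tau\|=O(1)$, and $\|\bar\Sigma\|$ is bounded by a constant less than one.

*Part (c).* Condition on $\pi$ and the types. By Lemma 9, applied to the scalar components, restoring the entrywise noise changes each observed law by $o(1)$. Now exchange $\lfloor\theta n\rfloor\le\theta r$ components one at a time. Each exchange is bounded by (8), since convolution with the other summands cannot increase total variation. As $r/d\to0$, this proves (c).

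*Part (a).* Let $Q=d^{-1}\sum_i\phi_i\phi_i^\top$, whose eigenvalues are the top $r$ eigenvalues of $M_\theta$. The $\phi_i$ are uniformly subgaussian. The standard sample covariance bound gives $\|Q-\bar\Sigma\|=O(\sqrt{r/d})$ in every fixed moment. This proves (a), and shows that $\mathcal E=\{\|Q\|\le1\}$ has probability $1-o(1)$.

*Part (b).* We work on $\mathcal E$. Note that $(M_\theta^q)_{ij}=\phi_i^\top Q^{q-1}\phi_j/d$. Let $Q'\preceq Q$ omit the terms indexed by $i$ and $j$. Expanding in those terms writes this entry as a bounded sum of products of factors
$$\phi_a^\top(Q')^p\phi_{a'}/d,\qquad a,a'\in\{i,j\},$$
each of absolute value at most one. If $i\ne j$, every product has a factor with $a\ne a'$. Given $Q'$ with $\|Q'\|\le1$, that factor is $O(\sqrt r/d)$ in every fixed moment.

If $i=j$, the entry is a fixed polynomial in the forms $\phi_i^\top(Q')^p\phi_i/d$. Each form differs from $\mathrm{Tr}(\Sigma_{\tau_i}(Q')^p)/d$ by $O(\sqrt r/d)$ in every fixed moment. Replacing $Q'$ by $Q$ changes the trace by $O(1)$.

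By symmetry, $\mathbb E\,\mathrm{Tr}(\Sigma_\tau Q^p)$ does not depend on $\tau$. Resampling one $\phi_i$ changes this trace by $O(r/d)$ in $L^2$, so the Efron–Stein inequality bounds its variance by $O(r^2/d)=O(r)$. Hence the diagonal entries of $M_\theta^q$ are within $O_{\mathbb P}(\sqrt r/d)$ of a common number, in every averaged moment. The same then holds with their mean as that number.

For each $n$, the smallest $\mu_n$ satisfying (2) is therefore bounded in probability. Choosing $\mu_n$ with failure probability at most $\delta'2^{-n-1}$ proves (b).

Finally, Bernstein's inequality gives diagonal entries $O(r/d)$ and off-diagonal entries $O(\sqrt{r\log d}/d)$ with high probability, while $\|M_\theta\|\ge1/2-o(1)$. This justifies the remark after the theorem. ∎

### A.4 Proof of Theorem 3

For $k>L$ we have $\mathsf p(\mathcal C_k)\le\mathsf p(\mathcal W_L)$, so the first assertion follows from Lemma 6(d).

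Suppose the patterns are not subcritical. Since $\mathsf p(\mathcal W_L)$ is nonincreasing in $L$, we may pass to a subsequence on which, for each fixed $L$, eventually $\mathsf p(\mathcal W_L)>d^{-10}$. Passing to subsequences does not change $S$.

**Regular random paths.** A *profile* of length $q$ is a function $h$ on the subsets of $[q]$ with the following property. Along some subsequence there is a random path $(X_1,\dots,X_q)$ in $G$, with distinct nodes, such that
$$\mathbb P(X_I=x_I)=r^{-h(I)+o(1)}$$
uniformly over its support. As a limit of normalized entropies, $h$ is submodular. So is $g(I)=h(I)-|I|$, and $g(\{t\})\le D$.

For each $q$ there is a profile with $g\ge-10D$. To see this, take $L$ large and the distribution $\lambda$ on $\mathcal W_L$ from Lemma 6(a). Discard the walks of mass less than $d^{-L-2}$. Classify the rest by which positions coincide and by the dyadic sizes of all $\lambda(x_I)$. Some class has mass $\beta=r^{-o(1)}$.

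Within this class, repeatedly delete any fiber $\{x:x_I=y\}$ whose remaining mass is less than $2^{-L-2}\beta$ times its mass under $\lambda$. At most $\beta/2$ is deleted. After normalizing and passing to a subsequence, all marginals have the required form, with $h(I)\ge|I|-10D$.

A set $I$ of positions carrying the same node has $h(I)\le D$, so $|I|\le11D$. The connected graph traced by the walk thus has maximum degree at most $22D$ and at least $L/(11D)$ nodes. For large $L$ it contains a path on $q$ nodes. Choosing one position for each of these nodes gives the desired profile.

**Choosing the endpoints.** Let $\Psi(q)$ be the supremum of $\min_{I\ne\emptyset}g(I)$ over profiles of length $q$. Restricting a profile to an interval gives a profile, so $\Psi(q)$ decreases to a finite limit $\Psi_\infty$.

Put $\eta=3^{-2D-2}$ and $g_0=\Psi_\infty-\eta/2$. Fix $q_0$ with $\Psi(q_0)\le g_0+\eta$. For any $q>2q_0$, choose a profile with $g(I)\ge g_0$ for all nonempty $I$. Its first and last $q_0$ positions contain nonempty sets $A$ and $A'$ with $g(A),g(A')\le g_0+\eta$.

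Let $a=\max A$ and $b=\min A'$, so that $q-2q_0<b-a<q$. For $I\subseteq[a,b]$, submodularity gives
$$g(I\cup\{a\})-g(\{a\})\ge g(I\cup A)-g(A)\ge-\eta, \tag{9}$$
and the same inequality with $b$ in place of $a$. It also gives
$$g(I\cup\{a,b\})-g(\{a\})-g(\{b\})\ge g(I\cup A\cup A')-g(A)-g(A')\ge-g_0-2\eta. \tag{10}$$

Define the matrix
$$K(u,v)=\frac{\mathbb P(X_a=u,X_b=v)}{\sqrt{\mathbb P(X_a=u)\,\mathbb P(X_b=v)}},$$
whose largest singular value is one. Define $K_{x_I}$ by adding the event $X_I=x_I$ to the numerator. For nonempty $I\subseteq[a,b]$,
$$\|K_{x_I}\|_F^2\le r^{-h(I\cup\{a,b\})+h(\{a\})+h(\{b\})-h(I)+o(1)}.$$
Combining (10) with $g(I)\ge g_0$ yields
$$\|K_{x_I}\|_F\le r^{-|I|+|I\cap\{a,b\}|/2+\eta+o(1)}. \tag{11}$$

**Closing the paths.** Let $z(n)$ be the sum of the $n$th powers of the singular values of $K$. It is nonincreasing and lies in $[1,d]$. Since $z(2j)\ge z(3j-1)$, some $j\in\{3,9,\dots,3^{2D+1}\}$ satisfies $z(j-1)\le\sqrt r\,z(2j)$. Fix such a $j$ along a subsequence.

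Draw junction nodes $u_1,v_1,\dots,u_j,v_j$ with probability
$$\frac1{z(2j)}\prod_{i=1}^jK(u_i,v_i)K(u_{i+1},v_i),\qquad u_{j+1}=u_1.$$
Join consecutive junctions by independent copies of $(X_a,\dots,X_b)$ conditioned on their endpoints. This gives a random closed walk with $2j$ segments and length $k=2j(b-a)$.

Prescribe the nodes at a nonempty set $I$ of its positions, imposing a prescribed junction in both adjacent segments. The unnormalized weight of this event is the trace of a product in which each affected segment has $K$ replaced by a matrix from (11).

If at least two segments are affected, the trace is at most the product of their Frobenius norms. If only one is affected, there is an additional factor $\sqrt{z(4j-2)}\le z(2j)$. In both cases the probability is at most
$$r^{-|I|+2j\eta+o(1)}\le r^{-|I|+2/3+o(1)}. \tag{12}$$

**The closed walk is a cycle.** Two positions in one segment carry distinct nodes. Any other two positions lie in a shortest run of $n$ consecutive segments, where $2\le n\le j+1$.

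Consider the Markov chain that traverses this run, started from the marginal law of $X_a$ or $X_b$ as appropriate. By (9), the two positions carry the same node with probability at most $r^{-1+\eta+o(1)}$, conditionally on either end of the run. By the Schur test, the corresponding part of the matrix product has operator norm at most $r^{-1+\eta+o(1)}$.

The product over the remaining segments has nuclear norm at most $z(j-1)$. A coincidence in the closed walk therefore has probability at most $r^{-1/2+\eta+o(1)}=o(1)$.

Condition on all nodes being distinct. By (12) and Lemma 6(b,d), we get $\Lambda_k\gtrsim r$, so $k\in S$.

Every $q>2q_0$ thus produces an element $k=O(q)$ of $S$, and each $k$ comes from a bounded number of values of $q$. Hence $\sum_{k\in S}1/k=\infty$. ∎

### A.5 Proof of Theorem 4

For $P=a_0+\sum_ka_kx^k\in\mathcal P_S$, use the estimator $a_0+\sum_ka_k\widehat\Theta_k$. Theorem 1 gives
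$$\limsup\mathcal R_\mu(f)\le\operatorname{dist}(f,\mathcal P_S)\qquad\text{for every }\mu.$$

Suppose $S$ is infinite. Theorem 3 gives $\sum_{k\in S}1/k=\infty$. Müntz's theorem states that $\mathcal P_S$ is then dense in $C[0,1]$, so every continuous $f$ is estimable. Apply this to a fine finite net of the 1-Lipschitz functions vanishing at zero, and choose a spectrum that best fits the estimates. The result is consistent in Wasserstein distance, which equals $r^{-1}\sum_i|\widehat\sigma_i-\sigma_i|$. This proves (a), and also (c) for infinite $S$.

Suppose $S$ is finite. Theorem 3 shows that the patterns are subcritical. Let $e=\operatorname{dist}(f,\mathcal P_S)$, which is positive exactly when $f\notin\mathcal P_S$. Since $1\in\mathcal P_S$, the Hahn–Banach and Riesz theorems give probability measures $\nu_0,\nu_1$ whose moments agree on $S$ and for which $\int f\,d(\nu_1-\nu_0)=2e$.

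Apply Theorem 2, and couple the observations from $M_0$ and $M_\theta$ optimally. When the observations agree, the two errors of any estimator sum to at least $|F(M_\theta;f)-F(M_0;f)|$. For a suitable $\mu$, this gives
$$\liminf\mathcal R_\mu(f)\ge\frac\theta2\Big|\int f\,d(\nu_1'-\nu_0')\Big|\Big(1-2\delta'-C\theta\sum_{k\in B}\lim\sqrt{\Lambda_k}\Big).$$
Here $B\cap S=\emptyset$, so the limits are finite. If $e>0$, choosing $\delta$ and $\delta'$ small and then $\theta$ small makes the right side positive. This proves (b). Under the hypothesis of (c), take $\theta=1$ and let $\delta,\delta'\to0$. ∎

### A.6 Proof of Corollary 5

A union bound gives $\Lambda_j\le r^{2-j}|\mathcal C_j|$ for every pattern.

(a) When degrees are at most $r$, the uniform distribution on $\mathcal C_j$ satisfies $\lambda(x_I)\le r^{j-|I|}/|\mathcal C_j|$. Lemma 6 gives
$$\Lambda_j\asymp\min\{r^2,\ r^{2-j}|\mathcal C_j|\}.$$
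Moreover $|\mathcal C_j|\le d\,r^{(1-c)(j-1)}$, so $\Lambda_j\to0$ for all large $j$.

(b) A surviving $j$-cycle requires $j$ surviving nodes of the clique, and these suffice. Hence $\Lambda_j\lesssim r^2\min\{1,\ell/r\}^j$ for $j\ge2$, with a matching lower bound when $\ell\ge j$.

(c) A $j$-cycle needs $\lceil j/2\rceil$ nodes of the clique. These suffice together with any $\lfloor j/2\rfloor$ further nodes, and the number of surviving nodes diverges. Hence $\Lambda_j\lesssim r^2\min\{1,\ell/r\}^{\lceil j/2\rceil}$, with a matching lower bound when $\ell\ge j$.

(d) If $A$ is the adjacency matrix, then $|\mathcal C_j|\le\mathrm{Tr}A^j\le(2|E|)^{j/2}$ for $j\ge2$.

In (a)–(c), the stated condition gives $\Lambda_k\to\infty$, and Theorem 1 applies. In all four cases, if the condition fails, there is a subsequence on which $S$ is finite and $k\notin S$. Theorem 4(b) then shows that $x^k$ is not estimable. ∎
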